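# Point-Based Backup with Few States: Two-State Hardness and Tight Approximation Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-based planners for decentralized POMDPs rely on a backup operation that Kumar and Zilberstein proved NP-complete. Their reduction needs one state for every joint observation. We study the two-agent backup when the number of states is a constant $d+1$. We show that it is strongly NP-complete with just two states, even if the observations are independent given the state. For such observations, $K$ sub-policies per agent and values in $[0,1]$, we give a deterministic scheme with additive error $\varepsilon$. Its running time is $(K/\varepsilon)^{O(\tau)}$ times a polynomial in the input size, where $\tau=\varepsilon^{-d/2}$ for $d\le2$ and
$$\tau=\min\{\varepsilon^{-d/2},\ (\log K)^{1-2/d}\,\varepsilon^{-2+2/d}\}\qquad\text{for } d\ge3.$$
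Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a factor depending on $d$, for all sufficiently small $\varepsilon\ge K^{-1/8}$. For correlated observations and nonnegative values, we show that the best polynomial-time ratio is exactly $1/(d+1)$ unless P = NP.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** DEC-POMDPs, team decision problems, hardness of approximation

## 1. INTRODUCTION

Decentralized partially observable MDPs (DEC-POMDPs) model teams whose members share a reward but see different observations. Optimal finite-horizon planning is NEXP-complete [4]. Practical planners therefore keep at most $K=\mathsf{MaxTree}$ policy trees per agent and extend them one step at a time at selected beliefs [19]. Each extension is called a point-based backup.

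Kumar and Zilberstein [13] proved that one backup is NP-complete, by a reduction from the team decision problem of Tsitsiklis and Athans [21]. Following Cogill and Lall [8], they also gave a $1/K$ approximation for nonnegative values. A backup is a weighted binary constraint satisfaction problem, so the later algorithm of Kindler, Kolla and Trevisan [12] improves this ratio to $\Omega(\log K/K)$. That order is optimal under the Unique Games Conjecture (see [12]), a proof of which has recently been announced [16]. For additive error, the closest work concerns free games, where sampling gives a quasi-polynomial algorithm [1].

These lower bounds allow the payoff to depend directly on the joint observation. In a DEC-POMDP it depends only on the state and the selected trees, which is why the reduction in [13] uses $1+|Z_1||Z_2|$ states. For few states, the relevant results come from decentralized detection. Two states suffice for NP-hardness if the observations are correlated given the state [21]. If they are conditionally independent, and the numbers of states and decisions are both fixed, likelihood-ratio rules give a polynomial algorithm [20]. Neither result covers independent sensors with few states and a growing number of trees.

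In this paper we settle that case, subject to standard hypotheses. Theorem 1 strengthens the theorem of [13] to two states with independent sensors. Theorems 3 and 4 determine the exponent of the approximation time for every fixed number of states, with the lower bound assuming randomized Gap-ETH and small $\varepsilon\ge K^{-1/8}$. From four states onward, the exponent changes form at $\varepsilon=(\log K)^{-2/(d-2)}$. Theorem 2 shows that independence is essential for such a scheme: with correlated observations, it is NP-hard to improve on the ratio obtained by ignoring the observations.

## 2. THE DEC-POMDP MODEL

There are two agents, a state set $S$ with $|S|=d+1\ge2$, and observation sets $Z_1,Z_2$. A joint action earns a reward and produces a random next state and joint observation. Each agent sees only its own observation. A policy tree specifies a root action and a subtree for each observation.

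We regard $d$ as fixed. The letters $C,c$ and the $O(\cdot)$ notation stand for positive constants that may depend on $d$. The norm $|\cdot|$ is Euclidean.

### 2.1 Point-based backup with few states

Each agent has at most $K\ge2$ available subtrees, and $V(p,q,s)$ is the value of the pair $p,q$ in state $s$. As in [13, Section 4.1], the joint root actions can be examined one at a time. A belief and a joint action fix the immediate reward and the distribution $P(s,z_1,z_2)$ of the next state and observations. What remains is to choose decision rules $\delta_1,\delta_2$, from observations to subtrees, that maximize
$$\mathrm{val}(\delta_1,\delta_2)=\sum_{s,z_1,z_2}P(s,z_1,z_2)\,V(\delta_1(z_1),\delta_2(z_2),s).\tag{1}$$
All our guarantees refer to (1), and OPT denotes its maximum. We say that the agents have *independent sensors* if
$$P(s,z_1,z_2)=b(s)\,O_1(z_1|s)\,O_2(z_2|s).$$

Every instance of (1) arises from a horizon-2 DEC-POMDP on the same states. Let the state never change, let the observations be independent of the actions, and take $V$ as the reward function. The subtrees are then single actions.

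Put $L=\log_2K$. For $0<\varepsilon<1$ define
$$\tau=\tau(K,\varepsilon)=\begin{cases}\varepsilon^{-d/2},&d\le2,\\ \min\{\varepsilon^{-d/2},\ L^{1-2/d}\varepsilon^{-2+2/d}\},&d\ge3.\end{cases}$$

### 2.2 Complexity of decentralized backup

We first describe a gadget that makes the agents reveal their observations through their choice of subtrees. It is a form of Brier's quadratic scoring rule [6].

Let $S=\{0,\dots,d\}$ with $b$ uniform. For an integer $r\ge1$, both agents observe points of
$$Z=\{1/r,\,3/r,\dots,(2r-1)/r\}^d,\qquad t=|Z|=r^d.$$
Their sensors are independent and identical, with $O(z|0)=1/t$ and $O(z|s)=z_s/t$ for $s\ge1$. These are probability distributions because each coordinate averages to 1.

Give every subtree $p$ an *address* $[p]\in Z$. For a table $G$ with entries in $[-1,1]$, set
$$V(p,q,0)=G(p,q)-|[p]|^2-|[q]|^2,\qquad V(p,q,s)=2[p]_s+2[q]_s\quad(s\ge1).$$
Completing the square shows that $(d+1)\,\mathrm{val}$ equals a known constant plus
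$$J=\frac1{t^2}\sum_{z,z'}G(\delta_1(z),\delta_2(z'))-\Lambda,\qquad \Lambda=\frac1t\sum_{a=1}^2\sum_z\big|z-[\delta_a(z)]\big|^2.\tag{2}$$
Rescaling $V$ into $[0,1]$ changes differences in value by a constant factor.

Call an observation $z$ of agent $a$ *truthful* if $[\delta_a(z)]=z$, and a *liar* otherwise. Each liar contributes at least $4t^{-1-2/d}$ to $\Lambda$.

We will encode a graph with $t\ell$ vertices, edge set $E$ and degrees at most $D$. Divide its vertices into $t$ *groups* of size $\ell$, indexed by $Z$. An edge shares a group with fewer than $2D\ell$ other edges. Greedy colouring therefore divides $E$ into $\chi=2D\ell$ *colour classes*, in each of which no two edges touch the same group. Each class has at most $t$ edges.

**LEMMA 1.** *Suppose $t^{1-2/d}\le C_1\ell$, and let $\lambda=1/(6D+6C_1)$. One can construct a table $G$, with at most $t\,16^{D\ell}$ subtrees per agent, for which*
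$$\max J=-\lambda t^{-2/d}\cdot\frac{|E|-\mathrm{maxcut}}{t\ell}.$$

PROOF. Pad each colour class with blanks to length $t$. Concatenate the classes and cut the resulting list into $t$ blocks of length $\chi$, indexed by $Z$.

A subtree $(i,x)$ of agent 1 has address $i$ and assigns signs to the vertices of group $i$. A subtree $(j,y)$ of agent 2 has address $j$ and assigns a sign $y_{e,u}$ to each end $u$ of each edge $e$ in block $j$. For each end $u$ in group $i$ of an edge $e=uu'$ in block $j$, charge this pair of subtrees
$$\mathbf 1\{y_{e,u}\ne x_u\}+\tfrac12\mathbf 1\{y_{e,u}=y_{e,u'}\}.$$
Let $G$ be the total charge multiplied by $-\lambda t^{1-2/d}/\ell$.

A block meets at most $\chi/t+2$ classes, so the charge of a pair is at most $3(\chi/t+2)$. Hence $-1\le G\le0$.

Now give every liar an arbitrary subtree with the correct address. Previously, the pairs involving liars had $G\le0$. Each group or block contains at most $4D\ell$ edge ends, so the first term of (2) decreases by at most $6D\lambda t^{-1-2/d}$ per liar. This is less than the saving in $\Lambda$. Thus some optimal pair of rules is truthful.

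For truthful rules, fix the signs of all vertices. The least total charge of an edge is 0 if it is cut and 1 otherwise. The formula follows. □

**THEOREM 1.** *Deciding whether a backup has value at least a given threshold is strongly NP-complete, even with two states and identical independent sensors.*

PROOF. Given the rules, (1) can be evaluated in polynomial time. For hardness, take Max-Cut on graphs of degree at most three, which is NP-complete [22]. Apply Lemma 1 with $d=\ell=C_1=1$ and $t$ equal to the number of vertices. There are $O(t)$ subtrees, and all numerators and denominators are polynomially bounded in $t$. □

Two states are necessary, since constant rules are optimal when there is one state.

We next allow correlated observations. If $V\ge0$, then
$$\mathrm{OPT}\le\sum_sP(s)\max_{p,q}V(p,q,s).$$
A pair of constant rules earns at least the largest term of this sum. It therefore achieves ratio $1/|S|$.

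**THEOREM 2.** *For every fixed $|S|\ge2$ and $\eta>0$ there is a $K$ for which it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1/|S|+2\eta$. The instances have values $V\in\{0,1\}$ and correlated observations.*

PROOF. We use this consequence of the PCP and parallel repetition theorems [3, 18, 11]. For some constants $D,R$ depending on $\eta$, it is NP-hard to distinguish satisfiable binary constraint systems from those of value at most $\eta$. Here the alphabet has size $R$ and the constraint graph is simple, bipartite and of degree at most $D$.

Colour the vertices with $D^2+1$ colours so that vertices within distance two differ. The *type* of a vertex records its colour and, for each neighbouring colour, the constraint on the corresponding edge. The set $\mathcal T$ of possible types has constant size. A pair of types specifies a constraint by looking up the second colour in the first type; an absent entry means the empty constraint. On an edge of the graph this gives the correct constraint.

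Let $W=\mathcal T\times\{1,\dots,n\}$. We claim that for a large constant $n$, some $H:W^2\to S$ has the following property. For all types $\sigma,\sigma'$ and all maps $f,g:\{1,\dots,n\}\to W$, at most $(1/|S|+\eta)n^2$ pairs $(x,y)$ satisfy both
$$(f(x),g(y))\ne((\sigma,x),(\sigma',y))\quad\text{and}\quad H(f(x),g(y))=H((\sigma,x),(\sigma',y)).$$

Choose $H$ uniformly at random and fix $\sigma,\sigma',f,g$. Draw an arc from $((\sigma,x),(\sigma',y))$ to $(f(x),g(y))$ whenever they differ. All out-degrees are at most one, so removing one arc from each cycle splits the arcs into two forests. Within a forest, the events that $H$ agrees at the two ends of an arc are independent and have probability $1/|S|$. Hoeffding's inequality bounds the failure probability by $2e^{-\eta^2n^2/2}$. There are only $|\mathcal T|^2(|\mathcal T|n)^{2n}$ choices of $\sigma,\sigma',f,g$, which proves the claim. Fix such an $H$.

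To define $P$, draw an edge $uv$ and numbers $x,y\in\{1,\dots,n\}$ uniformly. The observations are $(u,x)$ and $(v,y)$. The state is $H((\mathrm{type}(u),x),(\mathrm{type}(v),y))$.

A subtree is a pair $(w,a)$, where $w\in W$ and $a$ is a label. Set $V((w,a),(w',a'),s)=1$ exactly when $H(w,w')=s$ and $(a,a')$ satisfies the constraint specified by the types in $w,w'$.

A satisfying assignment, with $w,w'$ reported correctly, has value 1. Suppose instead that the constraint system has value at most $\eta$. By the claim, outcomes with an incorrect report contribute at most $1/|S|+\eta$. For each fixed $x,y$ the chosen labels form an assignment, so outcomes with two correct reports contribute at most $\eta$. □

## 3. APPROXIMATE BACKUP

From now on the sensors are independent and $0\le V\le1$.

Let $\mu$ be the distribution of agent 2's observation, and let $\pi_z$ be the posterior on $S$ given that observation. For an observation $o$ of agent 1, put $\omega_o=\sum_sO_1(o|s)$, so that $\sum_o\omega_o=d+1$. Discard observations with $\mu(z)=0$ or $\omega_o=0$. Define the vector
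$$v(o,p,q)=\big(O_1(o|s)V(p,q,s)/\omega_o\big)_{s\in S}.$$
It is nonnegative and its coordinates sum to at most 1. In this notation,
$$\mathrm{val}(\delta_1,\delta_2)=\sum_o\omega_o\,\mathbb E_{z\sim\mu}\langle\pi_z,v(o,\delta_1(o),\delta_2(z))\rangle.$$

The algorithm enumerates short lists of subtrees paired with vectors, and uses each list in two ways. In line 3 the vectors are value vectors. In line 5 they are sampled beliefs.

**Algorithm 1: ListBackup**

1. Let $\Gamma$ be the vectors in $[0,1]^S$ whose coordinates are multiples of $\varepsilon$.
2. For each list $(q_i,g_i)_i$ of length at most $C\tau$, where $q_i$ is a subtree of agent 2 and $g_i\in\Gamma$, perform lines 3–6.
3. Set $\delta_2(z)=q_i$ for an $i$ maximizing $\langle\pi_z,g_i\rangle$.
4. Record $\delta_2$ together with a best response of agent 1.
5. Set $\delta_1(o)$ to a $p$ maximizing $\sum_i\langle g_i,v(o,p,q_i)\rangle$.
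6. Record $\delta_1$ together with a best response of agent 2.
7. Return the best recorded pair.

**THEOREM 3.** *For a fixed number $d+1$ of states, independent sensors and values in $[0,1]$, rules of value at least $\mathrm{OPT}-\varepsilon$ can be found deterministically in time $(K/\varepsilon)^{O(\tau)}$ times a polynomial in the input size.*

We prove that Algorithm 1 has error $O(\varepsilon)$; dividing $\varepsilon$ by a constant then gives the theorem. Fix optimal rules $\delta_1^*,\delta_2^*$.

### 3.1 Lists of value vectors

The exponent $d/2$ is the classical one for approximating convex bodies by polytopes [10]. We need the following version, whose proof uses Minty's change of variables [15].

**LEMMA 2.** *Given vectors $y_z\in[0,d+3]^S$ and an integer $n\ge1$, one can partition $Z_2$ into at most $n$ cells such that, within each cell,*
$$\langle\pi_z-\pi_{z'},\,y_z-y_{z'}\rangle\le Cn^{-2/d}.$$

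PROOF. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space of vectors with coordinate sum zero. The points $\Pi(\pi_z+y_z)$ lie in a cube of bounded side. Divide it into $\lfloor n^{1/d}\rfloor^d$ equal cubes. For two points in the same small cube, apply $4\langle a,a'\rangle\le|a+a'|^2$ with $a=\pi_z-\pi_{z'}=\Pi a$ and $a'=\Pi(y_z-y_{z'})$. □

Apply the lemma with $n=\lceil\varepsilon^{-d/2}\rceil$ and
$$y_z=\sum_o\omega_o\,v(o,\delta_1^*(o),\delta_2^*(z))\in[0,1]^S.$$
Choose a representative in each cell. If $z'$ represents $z$, optimality gives $\langle\pi_{z'},y_z-y_{z'}\rangle\le0$. Adding the inequality of the lemma gives $\langle\pi_z,y_z-y_{z'}\rangle\le C\varepsilon$.

List the pairs $(\delta_2^*(z'),y_{z'})$ of the representatives, rounding the vectors down to $\Gamma$. The rule in line 3 then loses $O(\varepsilon)$ against $\delta_1^*$. This proves the error bound whenever $\tau=\varepsilon^{-d/2}$.

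### 3.2 Lists of sampled beliefs

In the remaining case, $d\ge3$ and $L/\varepsilon\le\varepsilon^{-d/2}$. Put
$$M=\lceil L/\varepsilon\rceil,\qquad h=(L/\varepsilon)^{-2/d}\ge\varepsilon,\qquad\rho=\varepsilon/h,\qquad k=\lceil4e^8/\rho\rceil.$$
Then $Mk=O(Lh/\varepsilon^2)=O(\tau)$.

Responding to a sample of the other agent's choices is the method of [1]. Our additional idea is to use optimality to bound the sampling error. We show that agent 2 can imitate the sampling noise at little cost by changing its rule. If agent 1 could gain much from that noise, the original rules would not have been optimal.

Write $v_z(o,p)=v(o,p,\delta_2^*(z))$ and $w(o,p)=\mathbb E_\mu\langle\pi_z,v_z(o,p)\rangle$. We omit $(o,p)$ when referring to a whole table. For any table $x$, let
$$F(x)=\sum_o\omega_o\max_px(o,p).$$
Thus $F(w)=\mathrm{OPT}$.

We use the soft maximum $\Phi(x)=M^{-1}\ln\sum_pe^{Mx_p}$. On at most $K+1$ coordinates,
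$$\max_p x_p\le\Phi(x)\le\max_px_p+O(\varepsilon).$$
Its gradient is a probability vector. Its second derivative in direction $X$ is $M$ times the variance of the coordinates of $X$ under that probability vector.

**LEMMA 3.** *There is a decomposition $\mu=\frac1M\sum_{i=1}^M\nu_i$ into probability distributions with the following property. Define*
$$m_i=\mathbb E_{\nu_i}\pi_z,\qquad\sigma_i^2=\mathbb E_{\nu_i}|\pi_z-m_i|^2,\qquad\beta_i=\mathbb E_{\nu_i}\langle\pi_z-m_i,v_z\rangle,$$
*and let $\beta=\frac1M\sum_i\beta_i$. Then $F(\beta)\le Ch$ and $\frac1M\sum_i\sigma_i^2\le Ch$.*

PROOF. We choose the $\nu_i$ in order, using the exponential-weights potential
$$\Psi_i=\sum_o\omega_o\,\Phi\Big(0,\ \frac1M\sum_{j\le i}\beta_j(o,\cdot)\Big)+\frac1M\sum_{j\le i}\sigma_j^2.$$
The extra zero coordinate makes the first sum nonnegative. Initially $\Psi_0=O(\varepsilon)$.

At step $i$, let $a_o(p)$ be the coordinate of the current gradient of $\Phi$ for $o$ and $p$. Set
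$$y_z=\sum_{o,p}\omega_oa_o(p)v_z(o,p)+(d+2)\pi_z\in[0,d+3]^S.$$
For any choice of $\nu_i$, Cauchy–Schwarz gives $\beta_i(o,p)^2\le\sigma_i^2$. The second-order terms in Taylor's formula therefore total at most $(d+1)\sigma_i^2/(2M)$. It follows that
$$\Psi_i-\Psi_{i-1}\le\frac1M\mathbb E_{\nu_i}\langle\pi_z-m_i,y_z\rangle=\frac1{2M}\mathbb E\langle\pi_z-\pi_{z'},y_z-y_{z'}\rangle,$$
where $z,z'$ are independent draws from $\nu_i$.

The unused measure $\mu-\frac1M\sum_{j<i}\nu_j$ has mass $n/M$, where $n=M-i+1$. One of the at most $n$ cells from Lemma 2 has unused mass at least $1/M$. Let $\nu_i$ be the unused measure conditioned on that cell. Removing $\nu_i/M$ leaves a nonnegative measure, and the potential grows by at most $Cn^{-2/d}/M$.

Since $d\ge3$, summing over $n$ gives $\Psi_M\le C\varepsilon+CM^{-2/d}=O(h)$. Both conclusions follow. □

**LEMMA 4.** *Let $X,Y$ be centered random vectors whose coordinates have absolute value at most $2/M$. If $\mathrm{Cov}(X)\succeq e^8\,\mathrm{Cov}(Y)$, then $\mathbb E\,\Phi(x+Y)\le\mathbb E\,\Phi(x+X)$ for every $x$.*

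PROOF. Let $Q(u)$ be the variance of the coordinates of $u$ under $\nabla\Phi(x)$. This is a positive semidefinite quadratic form. Moving $x$ by at most $2/M$ in each coordinate multiplies each gradient coordinate by a factor in $[e^{-4},e^4]$. The same holds for variances, since a variance is a minimum of weighted sums of squares. Taylor's formula now gives
$$\mathbb E\,\Phi(x+Y)-\Phi(x)\le\tfrac M2e^4\,\mathbb EQ(Y)\le\tfrac M2e^{-4}\,\mathbb EQ(X)\le\mathbb E\,\Phi(x+X)-\Phi(x).\qquad\square$$

*A random change of rule.* Independently for each $i$, draw $z_i\sim\nu_i$ and a bit $\xi_i$ with mean $\rho$. These draws define a stochastic rule for agent 2. On seeing $z$, it selects $i$ with probability $\nu_i(z)/(M\mu(z))$. It then plays $\delta_2^*(z_i)$ if $\xi_i=1$, and $\delta_2^*(z)$ otherwise.

This rule replaces the table $w$ by $w+\sum_iX_i$, where
$$X_i=\frac{\xi_i}M\Big(\langle m_i,v_{z_i}\rangle-\mathbb E_{\nu_i}\langle\pi_z,v_z\rangle\Big),\qquad\sum_i\mathbb EX_i=-\rho\beta.$$
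Stochastic rules cannot exceed OPT, so $F(w+\sum_iX_i)\le\mathrm{OPT}$ for every outcome. Put $\bar X_i=X_i-\mathbb EX_i$. By subadditivity of $F$ and Lemma 3,
$$F\Big(w+\sum_i\bar X_i\Big)\le\mathrm{OPT}+\rho F(\beta)\le\mathrm{OPT}+C\varepsilon.\tag{3}$$

*The sample.* Draw independent $z_{ij}\sim\nu_i$ for $i\le M$ and $j\le k$, and let
$$\hat w=\frac1{Mk}\sum_{i,j}\langle\pi_{z_{ij}},v_{z_{ij}}\rangle.$$
Then $\hat w-w=\sum_iY_i+R$, where
$$Y_i=\frac1{Mk}\sum_j\Big(\langle m_i,v_{z_{ij}}\rangle-\mathbb E_{\nu_i}\langle m_i,v_z\rangle\Big),\qquad R=\frac1{Mk}\sum_{i,j}\Big(\langle\pi_{z_{ij}}-m_i,v_{z_{ij}}\rangle-\beta_i\Big).$$

The coordinates of $\bar X_i$ and $2Y_i$ are bounded by $2/M$. Conditioning on $\xi_i$ shows that
$$\mathrm{Cov}(\bar X_i)\succeq\rho k\,\mathrm{Cov}(Y_i)\succeq e^8\,\mathrm{Cov}(2Y_i).$$
For each $o$, use Lemma 4 to replace the vectors $2Y_i$ by the $\bar X_i$ one at a time. This is Lindeberg's replacement method with a soft maximum, as in [7]. Together with (3), it gives
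$$\mathbb E\,F\Big(w+2\sum_iY_i\Big)\le\mathrm{OPT}+C\varepsilon.$$

For $R$ we use Bernstein's inequality [5]. If independent centered terms are bounded by $a$ and have total variance at most $\sigma^2$, their sum exceeds $C(\sigma\sqrt u+au)$ in absolute value with probability at most $2e^{-u}$. Each $R(o,p)$ has terms bounded by $2/(Mk)$ and, by Lemma 3, total variance at most $Ch/(Mk)$. A union bound over $p$ and integration of the tail give
$$\mathbb E\,F(R)\le C\Big(\sqrt{hL/(Mk)}+L/(Mk)\Big)=O(\varepsilon).$$
Consequently,
$$\mathbb E\,F(2\hat w-w)\le\mathrm{OPT}+C\varepsilon.\tag{4}$$

*The response.* List the pairs $(\delta_2^*(z_{ij}),\pi_{z_{ij}})$, rounding the vectors down to $\Gamma$. The rule in line 5 satisfies $\hat w(o,\delta_1(o))\ge\hat w(o,\delta_1^*(o))-\varepsilon$. Writing $w=2\hat w-(2\hat w-w)$, we obtain
$$\mathrm{val}(\delta_1,\delta_2^*)\ge2\sum_o\omega_o\hat w(o,\delta_1^*(o))-F(2\hat w-w)-C\varepsilon.$$
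Since $\mathbb E\hat w=w$, inequality (4) shows that the right side has expectation at least $\mathrm{OPT}-C\varepsilon$. Some list of length $Mk=O(\tau)$ therefore achieves this value.

### 3.3 Complexity

There are $(K|\Gamma|)^{O(\tau)}=(K/\varepsilon)^{O(\tau)}$ lists. A best response is computed separately for each observation, so each list takes time polynomial in its length and the input size. This completes the proof of Theorem 3. □

The same time bound gives ratio $1-\varepsilon$ for arbitrary nonnegative values. Let $V_s=\max_{p,q}V(p,q,s)$ and discard states with $b(s)V_s=0$. Replace $V(p,q,s)$ by $V(p,q,s)/V_s$, and replace $b$ by the distribution proportional to $b(s)V_s$. This multiplies every value of (1) by the same number. The new optimum is at least $1/(d+1)$, so additive error $\varepsilon/(d+1)$ suffices.

## 4. OPTIMALITY OF THE APPROACH

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [9, 14] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c>0$, no randomized $O(2^{cn})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $c$ fraction of the clauses.

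The standard reductions to bounded-degree Max-Cut [17] have linear size. The hypothesis therefore gives constants $D,\eta,c_*>0$ for which the following problem has no randomized $O(2^{c_*N})$-time algorithm.

**GapCut.** Given a number $\kappa$ and an $N$-vertex graph of degree at most $D$, distinguish $\mathrm{maxcut}\ge\kappa$ from $\mathrm{maxcut}\le\kappa-\eta N$.

Constants in this section may also depend on $D,\eta,c_*$.

**THEOREM 4.** *Assume randomized Gap-ETH. For each $d\ge1$ there is $c>0$ with the following property. Let $\varepsilon(K)$ be computable in time polynomial in $K$, and suppose that for all large $K$,*
$$K^{-1/8}\le\varepsilon(K)\le c,\qquad\varepsilon(2K)\ge\varepsilon(K)/2.$$
*No randomized algorithm achieves additive error $\varepsilon(K)$ in time $O(K^{c\,\tau(K,\varepsilon(K))})$ on all backups with $d+1$ states, independent sensors, values in $[0,1]$, and at most $K$ subtrees and $K$ observations per agent.*

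We reduce GapCut on up to $\Omega(\tau L)$ vertices to such a backup. The constants are chosen in the following order.

- Put $\eta_1=\eta/(8D)$. Choose an integer $B$ with $15/B^2\le\eta_1/8$, and let $\mathcal Y$ be the multiples of $1/B$ in $[-B,B]$.
- Choose an integer $C_0\ge2D$, depending only on $D$, $B$ and $\eta_1$, as required in Lemma 5.
- Put $\ell=\lfloor c_0L\rfloor$ and $m=C_0\ell$, with $c_0$ so small that $16^{D\ell}$ and $|\mathcal Y|^m$ are at most $\sqrt K$.
- Choose a small $\lambda>0$ and a large $\Delta_0\ge1$, as required in Lemma 6.
- Let $t$ be the largest $d$-th power not exceeding $c_1\tau$, where $c_1\le1$ is fixed in Section 4.3.

For $\varepsilon\ge K^{-1/8}$ small enough, we have $m=\Theta(L)$, $t=\Theta(\tau)$ and $t\le L\varepsilon^{-2}\le\sqrt K$.

Given a graph with $N\le t\ell$ vertices, take $\lfloor t\ell/N\rfloor$ disjoint copies and add isolated vertices to reach $t\ell$. The gap in maximum cut is then at least $\eta t\ell/2$. Form the groups and colour classes of Section 2.2.

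For $d\ge3$, define
$$\theta=(mt)^{-1/(d-1)},\qquad\Delta=\theta t/m,\qquad\gamma=\sqrt{\theta m/t}.$$
Substitution gives
$$\Delta^{d-1}=\frac{t^{d-2}}{m^d},\qquad\frac mt=\frac\gamma{\sqrt\Delta},\qquad\gamma=m\theta^{d/2}=t^{-2/d}\Delta^{-(d-2)/(2d)}.\tag{5}$$

If $d\le2$ or $\Delta<\Delta_0$, then $t^{1-2/d}\le\Delta_0C_0\ell$. In that case Lemma 1 already gives a gap of $\Omega(t^{-2/d})$ in $\max J$. Sections 4.1 and 4.2 treat the case $d\ge3$ and $\Delta\ge\Delta_0$, where $t\ge m\ge\chi$ and $\gamma\le t^{-2/d}$.

### 4.1 A cut problem as a sparse random reward

For an edge $e=uu'$ and a vector of signs $x$, put $e(x)=(x_u-x_{u'})/2$. Then $\mathrm{cut}(x)=\sum_ee(x)^2$. We measure this squared norm using sparse random signs, as in random projections [2]. Let $e_i(x)\in[-1,1]$ be the sum of the terms of $e(x)$ that involve group $i$.

Assign each colour class to $n=\lfloor t/\chi\rfloor$ addresses $j\in Z$, giving the remaining addresses an empty class. Divide the class of $j$ into $m$ *slots* of at most $2t/m$ edges each. For every $j$ and every edge $e$ in its class, independently draw a uniform sign $\sigma_{je}$ and a bit $\xi_{je}$ of mean $\theta$.

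A subtree $p=(i,x)$ of agent 1 has address $i$ and assigns signs to group $i$. A subtree $q=(j,y)$ of agent 2 has address $j$ and a vector $y\in\mathcal Y^m$. Each agent has at most $K$ subtrees.

At most one edge $e$ in the class of $j$ touches group $i$. If there is none, put $H(p,q)=0$. If $e$ exists and lies in slot $v$, put
$$H(p,q)=\xi_{je}\sigma_{je}\,y_v\,e_i(x)+B(\theta-\xi_{je}).$$
In either case,
$$-2B\le H(p,q)\le B\theta,\qquad\mathbb EH(p,q)=0,\qquad\mathbb EH(p,q)^2\le2B^2\theta.\tag{6}$$
The small upper bound $B\theta$ will limit the gain from lying. We use the gadget of Section 2.2 with
$$G(p,q)=\lambda\Big(H(p,q)-\frac{\gamma|y|^2}{2m}\Big).$$
Taking $\lambda\le1/(2B+B^2)$ ensures $|G|\le1$.

**LEMMA 5.** *For large enough $C_0$, with probability at least $0.95$ the maximum of $J$ over truthful rules is within $\lambda\gamma\eta_1/8$ of*
$$J_0+\frac{\lambda\gamma}2\cdot\frac{n\cdot\mathrm{maxcut}}{t^2},$$
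*where $J_0$ is computable from the random draws.*

PROOF. Define
$$T_{jv}(x)=\Delta^{-1/2}\sum_{e\text{ in slot }v\text{ of }j}\xi_{je}\sigma_{je}\,e(x).$$
For truthful rules, the terms $B(\theta-\xi_{je})$ contribute a fixed amount $J_0$. By (5),
$$J=J_0+\frac{\lambda\gamma}{2mt}\sum_{j,v}\big(2y_{jv}T_{jv}(x)-y_{jv}^2\big).$$
Maximizing over $y_{jv}$ replaces its summand by $\psi(T_{jv})$, where $\psi(T)=T^2-\mathrm{dist}(T,\mathcal Y)^2$. This function satisfies
$$0\le\psi(T)\le2B|T|,\qquad0\le T^2-\psi(T)\le(1+T^4)/B^2.$$

Fix $x$. The $T_{jv}$ are independent. Each is a sum of independent centered terms bounded by 1, and its variance is $m/t$ times the number of cut edges in its slot. This variance is at most 2. Hence $\mathbb ET_{jv}^4\le14$ and $\mathbb Ee^{|T_{jv}|}\le2e^2$.

It follows that the mean of $(mt)^{-1}\sum_{j,v}\psi(T_{jv})$ is within $15/B^2\le\eta_1/8$ of $n\,\mathrm{cut}(x)/t^2$. Since $\mathbb Ee^{\psi(T_{jv})/(2B)}\le2e^2$, Bernstein's inequality for subexponential variables [5] bounds the probability of a further deviation of $\eta_1/8$ by $2e^{-c'mt}$. Here $c'>0$ depends only on $B$ and $\eta_1$. There are $2^{t\ell}$ choices of $x$, and $m=C_0\ell$. A union bound finishes the proof. □

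Since $n\ge t/(4D\ell)$, the two cases of GapCut differ by at least $\eta_1$ in $n\cdot\mathrm{maxcut}/t^2$. Lemma 5 thus separates their truthful optima by at least $\lambda\gamma\eta_1/4$.

### 4.2 Bounding the gain from lying

**LEMMA 6.** *For small enough $\lambda$ and large enough $\Delta_0$ and $K$, with probability at least $0.95$ no pair of rules exceeds the truthful optimum of $J$ by more than $\lambda\gamma\eta_1/8$.*

PROOF. Call a set of subtrees of one agent a *layer* if its members have distinct addresses. For layers $A,A'$ of the two agents, of sizes $\alpha t$ and $\alpha't$, write
$$\bar H(A,A')=t^{-2}\sum_{p\in A,\,q\in A'}H(p,q).$$

Group this sum by $(j,e)$. There are at most $\alpha\alpha't^2$ independent terms, each consisting of at most two entries of $H$. There are at most $K^{(\alpha+\alpha')t}$ pairs of layers of these sizes. Apply (6) and Bernstein's inequality with $u=3(\alpha+\alpha')t\ln K$, and recall that $L=O(m)$. With probability at least $0.95$, all pairs of layers satisfy
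$$|\bar H(A,A')|\le C\Big(\gamma\sqrt{\alpha\alpha'(\alpha+\alpha')}+(\alpha+\alpha')\frac mt\Big).\tag{7}$$

We also have $\bar H(A,A')\le B\theta\alpha\alpha'$. The first term in (7) is the geometric mean of $\theta\alpha\alpha'$ and the second term. Therefore
$$\bar H(A,A')\le C\min\Big\{\theta\alpha\alpha',\ \gamma\sqrt{\alpha\alpha'(\alpha+\alpha')}\Big\}\le C\big(\alpha'\varphi(\alpha)+\alpha\varphi(\alpha')\big),\tag{8}$$
where $\varphi(\alpha)=\min\{\theta\alpha,\gamma\sqrt\alpha\}$.

Fix any pair of rules. The subtrees chosen by the truthful observations of agent 1 form a layer $A_0$. At each address, order the liars that report it by increasing distance from it. The subtrees chosen by the $k$-th liars form a layer $A_k$. Write $|A_k|=\alpha_kt$ and $f=\sum_{k\ge1}\alpha_k$. Define $A_k',\alpha_k',f'$ in the same way for agent 2.

If the $k$-th liar is at distance $\varrho$, counting grid points gives $(\varrho r+1)^d\ge k$. Also $\varrho r\ge2$. Hence $\varrho^2\ge\frac49(k/t)^{2/d}$, and
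$$\sum_{k\ge1}\alpha_k(k/t)^{2/d}\le\tfrac94\Lambda.\tag{9}$$
Since $\gamma\le t^{-2/d}$, this implies $\gamma f\le\gamma\sqrt f\le C\sqrt{\gamma\Lambda}$.

Put $k_0=t\theta^{d/2}$. For $k>k_0$ we have $\theta\le(k/t)^{2/d}$, so (9) gives $\sum_{k>k_0}\varphi(\alpha_k)\le\frac94\Lambda$. For the other layers, $d\ge3$ and (5) give
$$\gamma^2\sum_{1\le k\le k_0}(t/k)^{2/d}\le3\gamma^2t\,\theta^{d/2-1}=3m\theta^{d/2}=3\gamma.$$
By Cauchy–Schwarz and (9), $\sum_{1\le k\le k_0}\gamma\sqrt{\alpha_k}\le C\sqrt{\gamma\Lambda}$. In total,
$$\sum_{k\ge1}\varphi(\alpha_k)\le C\big(\Lambda+\sqrt{\gamma\Lambda}\big).$$
The same bounds hold for agent 2.

Now give each liar an arbitrary subtree with the correct address, and let $J^\circ$ be the resulting value. Apart from the saving $\Lambda$, there are three changes, each multiplied by $\lambda$.

- The old pairs involving a liar are removed. Summing (8) over pairs of layers other than $(A_0,A_0')$ bounds their contribution by $C\big(\sum_{k\ge1}(\varphi(\alpha_k)+\varphi(\alpha_k'))+\gamma f+\gamma f'\big)$.
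- The new pairs involving a former liar are added. They form two products of layers. By (7) and (5), their contribution has absolute value at most $C\gamma(\sqrt f+\sqrt{f'}+\Delta^{-1/2})$.
- The term involving $|y|^2$ changes by at most $B^2\gamma f'$.

Combining these estimates,
$$J-J^\circ\le C\lambda\big(\Lambda+\sqrt{\gamma\Lambda}+\gamma/\sqrt\Delta\big)-\Lambda,$$
where $C$ does not depend on $\lambda$, $\Delta_0$ or $c_1$. If $C\lambda\le1/2$, maximizing over $\Lambda\ge0$ bounds the right side by
$$\lambda\gamma\big(C^2\lambda/2+C/\sqrt{\Delta_0}\big).$$
Choose $\lambda$ and $\Delta_0$ so that the bracket is at most $\eta_1/8$. □

### 4.3 Completing the reduction

PROOF OF THEOREM 4. With probability at least $0.9$, we have obtained a gap in OPT around a known threshold. The gap is $\Omega(t^{-2/d})$ when Lemma 1 is used. When Lemmas 5 and 6 are used, it is
$$\Omega(\gamma)=\Omega\big((L^{1-2/d}/t)^{d/(2d-2)}\big).$$
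The implied constants do not depend on $c_1$.

Since $t\le c_1\tau$, a small enough $c_1$ makes the gap at least $3\varepsilon$ in both cases, after $V$ is rescaled into $[0,1]$. Rounding the values to within $\varepsilon/4$ preserves a gap greater than $2\varepsilon$, and the random bits can be sampled with negligible error. Evaluating an $\varepsilon$-optimal pair of rules then decides GapCut. The reduction takes time $K^{O(1)}$ and handles every $N\le c_2\tau L$, for a constant $c_2>0$.

Suppose the algorithm in the theorem exists. Given a large $N$, take the least sufficiently large power of two $K$ with $c_2\tau L\ge N$. Doubling $K$ increases $\tau L$ by at most a constant factor, because $\varepsilon(2K)\ge\varepsilon(K)/2$. Hence $\tau L=O(N)$, and the algorithm takes time $2^{O(cN)}$.

We also have $\tau\ge\varepsilon^{-1/2}\ge c^{-1/2}$, so building and evaluating the instance takes time $2^{O(N/\tau)}\le2^{O(\sqrt c\,N)}$. It remains to account for computing $\varepsilon(K)$. If $\varepsilon(K)\to0$, this takes time $K^{O(1)}=2^{o(N)}$. In general it can be avoided by trying every power of two $K$ and every dyadic $\varepsilon=2^{-i}\in[K^{-1/8},2c]$ with $N\le c_2\tau(K,\varepsilon)L\le CN$. There are polynomially many such pairs. By the doubling argument, one of them has $\varepsilon(K)\le\varepsilon<2\varepsilon(K)$.

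Stop each run after $2^{O(cN)}$ steps, repeat $O(\log N)$ times for each pair, and accept if for some pair most runs return rules above the threshold. On a negative instance no pair does so, with high probability, because the returned rules are evaluated directly. On a positive instance the pair just identified does so, once the algorithm's success probability has been amplified to $0.9$. For small enough $c$ the total time is $O(2^{c_*N})$, a contradiction. □

### 4.4 Comparison with free games

Sampling as in [1], with Hoeffding's inequality and a union bound over subtrees, would require lists of length $O(\varepsilon^{-2}L)$. For $d\ge3$, Theorem 3 reduces this exponent by a factor of at least order $(L/\varepsilon)^{2/d}$. For fixed $\varepsilon$, it gives polynomial time where that analysis gives quasi-polynomial time. Table 1 lists the first cases.

| States | Exponent $\tau$ |
|---|---|
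| 2 | $\varepsilon^{-1/2}$ |
| 3 | $\varepsilon^{-1}$ |
| 4 | $\min\{\varepsilon^{-3/2},\ L^{1/3}\varepsilon^{-4/3}\}$ |
| 5 | $\min\{\varepsilon^{-2},\ L^{1/2}\varepsilon^{-3/2}\}$ |

Table 1: Exponents for independent sensors. They are tight up to constant factors under the assumptions of Theorem 4.

## 5. CONCLUSION

The two-agent backup is NP-complete already with two states and independent sensors. With a fixed number of states, its approximability depends sharply on the sensors. For correlated observations and nonnegative values, no polynomial algorithm has a ratio above $1/|S|$ unless P = NP. Independent sensors admit an approximation scheme, and under randomized Gap-ETH its exponent is optimal up to constants for small $\varepsilon\ge K^{-1/8}$.

These are worst-case results, and we have not tested the algorithm experimentally. The dependence of the constants on the number of states, the range $\varepsilon<K^{-1/8}$, and the optimal exponent for larger teams remain open.

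## 6. REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[2] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Computer and System Sciences*, 66(4), 2003.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27, 2002.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78, 1950.

[7] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[8] R. Cogill and S. Lall. An approximation algorithm for the discrete team decision problem. *SIAM J. Control and Optimization*, 45(4), 2006.

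[9] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[10] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory*, 10, 1974.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[12] G. Kindler, A. Kolla, and L. Trevisan. Approximation of non-boolean 2CSP. In *Proc. SODA*, 2016. arXiv:1504.00681.

[13] A. Kumar and S. Zilberstein. Point-based backup for decentralized POMDPs: Complexity and new algorithms. In *Proc. AAMAS*, pages 1315–1322, 2010.

[14] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

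[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Computer and System Sciences*, 43(3), 1991.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3), 1998.

[19] S. Seuken and S. Zilberstein. Memory-bounded dynamic programming for DEC-POMDPs. In *Proc. IJCAI*, 2007.

[20] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*, volume 2, 1993.

[21] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automatic Control*, 30, 1985.

[22] M. Yannakakis. Node- and edge-deletion NP-complete problems. In *Proc. STOC*, 1978.
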